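# The phase diagram of one-dimensional log and Riesz gases in polynomial potentials, and the joint statistics of $k$ transport cumulants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint large deviations of the first $k$ charge cumulants of a symmetric chaotic cavity with ideal leads are governed by a log-gas on $[0,1]$ in a polynomial potential of degree at most $k$. We prove that, for every $k$, the phase diagram of this gas is homeomorphic to the partition of a space of real polynomials according to their signs and roots in $[0,1]$. The homeomorphism preserves the support of the gas and the position and order of each critical point. Hence there are exactly $2k+1$ phases, and every phase, phase boundary and multicritical stratum is a cell. The same theorem holds for every Riesz interaction of exponent $-1<\alpha<1$. It also holds, with different phase counts, for confining polynomials of degree $k$ on a half-line or on the line, which includes the Hermitian one-matrix model. For the logarithmic interaction we show that the free energy is everywhere $C^2$, and we compute its singular part at transversal distance $\delta$ from each phase boundary. For the cavity with $k\ge2$ this part is of order $\delta^3$ on $k(k+3)/2$ boundaries and of order $\delta^2/\log(1/\delta)$ on the remaining $k(k+3)/2-3$.

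## Introduction

The charge that crosses a phase-coherent conductor is random, and in a chaotic cavity its cumulants also vary from sample to sample. For two ideal leads with $N$ channels each, random matrix theory gives the transmission eigenvalues $\lambda_i\in[0,1]$ a joint density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_i\lambda_i^{\beta/2-1}$ [1]. At zero temperature the $j$-th charge cumulant per channel is, in natural units [2],

$$C_j=\frac1N\sum_{i=1}^N\Big[\big(\lambda(1-\lambda)\partial_\lambda\big)^{j-1}\lambda\Big]_{\lambda=\lambda_i}.$$

The first two are the conductance and the shot noise. The polynomial in brackets has degree $j$, so $C_1,\dots,C_k$ carry the same information as the first $k$ moments of the eigenvalues. By the large deviation principle for log-gases [3], their joint Laplace transform satisfies

$$\Big\langle e^{-\frac\beta2N\sum_iV(\lambda_i)}\Big\rangle=e^{-\frac\beta2N^2[J(V)-J(0)+o(1)]},\qquad V(x)=v_1x+\dots+v_kx^k,$$

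where $J(V)$ is the ground state energy of a Coulomb gas in the potential $V$.

Vivo, Majumdar and Bohigas [4] found three phases for $k=1$. Cunden, Facchi and Vivo [5] solved the case $k=2$, found five phases, and described the transitions between them as being of third order, the usual situation in such problems [6]. Both computations treat one phase at a time. For larger $k$ the phase boundaries involve hyperelliptic periods, and it is not evident which phases exist, whether they are connected, or how they meet.

The same questions arise for the Hermitian one-matrix model, where the local theory is well developed. The equilibrium density is algebraic [7]. Regular potentials are generic and form an open set on which the solution is analytic [8, 9]. The merging and the birth of cuts have been analysed in [10–13]. Global phase diagrams have been worked out for quartic potentials [12, 14]. Cell decompositions of spaces of spectral curves by critical graphs appear in [15], and deformations of analytic potentials with a fixed number of cuts are used in [16]. Less is known when the logarithm is replaced by a Riesz interaction, because the algebraic spectral curve is lost. There are explicit solutions for special traps [17–19], and Le Doussal and Schehr [20] have asked about the transitions in which the support splits.

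In this paper we determine the topology of the whole phase diagram, in every degree and for all Riesz exponents $-1<\alpha<1$. To our knowledge the result is new also for the logarithmic interaction. We use the extension of Caffarelli and Silvestre [21]. Counting sign changes on a line by following nodal domains into a half-plane is a known device, used for instance by Frank and Lenzmann [22]; see also Lewy [23]. Our way of subtracting extremal elements is modelled on the theory of Chebyshev systems [24]. The results are stated first.

## Summary of results

Let $I$ be a compact segment, a closed half-line or $\mathbb R$. Its finite ends are called *walls*. Fix $-1<\alpha<1$ and put

$$g(r)=\frac{r^{-\alpha}-1}{\alpha},\qquad U^\mu(z)=\int g(|z-x|)\,d\mu(x),\qquad \mathcal E(\mu)=\int U^\mu d\mu,\qquad \tau=\frac{1-\alpha}2,$$

with $g(r)=-\log r$ for $\alpha=0$. The cavity corresponds to $\alpha=0$ and $I=[0,1]$.

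For $k\ge1$, let $\mathcal V_k$ be the set of real polynomials $V=v_1x+\dots+v_kx^k$. If $I$ is unbounded we require that $v_k\neq0$ and that $V\to+\infty$ at the infinite ends of $I$, so $k$ is even if $I=\mathbb R$. In all cases $\mathcal V_k$ is an open convex subset of $\mathbb R^k$. Define

$$J(V)=\min_\mu\Big\{\mathcal E(\mu)+\int V\,d\mu\Big\},\tag{1}$$

the minimum being over probability measures on $I$. The minimizer $\mu_V$ is unique and has compact support $K_V$. The effective potential $h_V=V+2U^{\mu_V}-\text{const}$ vanishes on $K_V$ and is nonnegative on $I$.

We shall see that $K_V$ is a finite union of intervals, the *cuts*, and that $\mu_V$ has a density $\rho$. Moreover, each $x_0\in I$ has an integer *multiplicity* $n=n_V(x_0)\geq0$ such that, for some $A>0$,

$$\begin{aligned}\rho(x)&\sim A|x-x_0|^{n}&&\text{if $x_0$ is inside a cut},\\ \rho(x)&\sim A|x-x_0|^{n-\tau}&&\text{if $x_0$ is an end of a cut},\\ h_V(x)&\sim A|x-x_0|^{n}&&\text{if }x_0\notin K_V.\end{aligned}\tag{2}$$

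An ordinary hard edge has $n=0$ and an ordinary soft edge has $n=1$. We call $V$ *regular* if $n_V\le1$ in the interior of $I$ and $n_V=0$ at the walls. A *phase* is a connected component of the set of regular potentials. Two potentials belong to the same *stratum* if an increasing homeomorphism of $I$ carries the support and multiplicities of one to those of the other.

Let $\mathcal F_k$ be the set of polynomials $f=c-V$ with $V\in\mathcal V_k$, where $c$ is fixed by $\int_If_+\,dx=1$. The positive parts $f_+$ are the equilibrium densities of a gas with contact repulsion.

**Theorem 1.** *For each $\alpha\in(-1,1)$, and each $I$ and $k$ as above, there is a homeomorphism $\Phi:\mathcal V_k\to\mathcal F_k$ with the following property. If $f=\Phi(V)$, then $K_V$ is the closure of $\{x\in I:f(x)>0\}$, and for every $x\in I$ the multiplicity $n_V(x)$ is the order of vanishing of $f$ at $x$.*

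Thus $\Phi$ maps the non-regular potentials onto the *discriminant*, the set of polynomials with a multiple root in $I$ or a root at a wall. Adjacency of strata becomes a question about colliding real roots, of the kind studied in [25], and the answer does not depend on $\alpha$.

**Corollary 2.** *In the setting of Theorem 1:*

*(a) Every support and system of multiplicities of a polynomial in $\mathcal F_k$ is realized by a potential in $\mathcal V_k$, and no others are. A stratum with total multiplicity $n$, and with $m$ points of positive multiplicity in the interior of $I$, is homeomorphic to $\mathbb R^{k-n+m}$.*

*(b) There are $2k+1$ phases on a segment, $k$ on a half-line and $k/2$ on the line. The strata of codimension one, or phase boundaries, have a single critical point $x_*$ and are of the four kinds listed below.*

*(c) If $I$ is a segment, the map $V\mapsto\mathbf m(V)=(\int x^jd\mu_V)_{1\le j\le k}$ is a homeomorphism onto the interior of the set $\mathcal M_k$ of moment vectors of probability measures on $I$. So the same diagram appears in the space of observables.*

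| Kind | Position of $x_*$ | $n_V(x_*)$ | Number on a segment, $k\ge2$ |
|---|---|---|---|
| detachment | a wall, in $K_V$ | 1 | $2k$ |
| splitting | inside a cut | 2 | $\binom k2$ |
| birth at a wall | a wall, not in $K_V$ | 1 | $2k-2$ |
| interior birth | interior of $I$, not in $K_V$ | 2 | $\binom k2-1$ |

For example, the regular $q$-cut potentials of degree $2d$ on the line form a single open cell for each $1\le q\le d$. More than $d$ cuts never occur.

To describe the transitions we take $\alpha=0$. For a polynomial $W$ of degree at most $k$ with $W(0)=0$, let $\dot\mu=\dot\rho\,dx$ be the signed measure of zero mass on $K_V$ for which $\dot h=W+2U^{\dot\mu}-\text{const}$ vanishes on $K_V$. On a phase boundary, define

$$\Lambda(W)=\begin{cases}-\lim_{x\to x_*}|x-x_*|^{1/2}\dot\rho(x)&\text{(detachment)},\\ -\dot\rho(x_*)&\text{(splitting)},\\ -\dot h(x_*)&\text{(birth)}.\end{cases}$$

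**Theorem 3.** *Let $\alpha=0$.*

*(a) The function $J$ is $C^2$ on $\mathcal V_k$, with negative definite Hessian. It is real-analytic on each phase, and it is not $C^3$ in any neighbourhood of a non-regular potential.*

*(b) Let $V$ lie on a phase boundary, and let $n$ and $A$ be given by (2) at $x_*$. The linear form $\Lambda$ is not zero. If $\Lambda=\Lambda(W)>0$, there is a polynomial $T$ of degree at most three such that, as $\delta\to0$,*

$$J(V+\delta W)=T(\delta)+o(\delta^3)+\mathbf 1_{\delta>0}\times\begin{cases}\dfrac{2\pi^2\Lambda^3}{3nA}\,\delta^3&\text{(detachment, splitting)},\\[3mm] -\dfrac{n\Lambda^2}{4}\,\dfrac{\delta^2\,(1+o(1))}{\log(1/\delta)}&\text{(birth)}.\end{cases}\tag{3}$$

Both types of singularity are known from one-parameter families of matrix models [6, 10–12]. Theorem 3 gives them in every transversal direction, with or without walls.

For $k=2$ and $V=(s+w)x-wx^2$, the phases $\Omega_1,\dots,\Omega_5$ of [5] are the sign patterns $+-$, $+$, $-+-$, $+-+$, $-+$ of a quadratic on $[0,1]$. Five of the seven critical lines have a cubic singularity. The lines separating $\Omega_4$ from $\Omega_1$ and $\Omega_5$ are births at a wall, so the third derivative of $J$ is unbounded near them instead of having a finite jump. Adding the third cumulant gives seven phases and fifteen boundaries.

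## The Coulomb gas

We work in the plane $z=x+iy$, where the interaction becomes local [21]. All functions are even in $y$, and $H^1$ denotes the Sobolev space with weight $|y|^\alpha$. Put $L=\operatorname{div}(|y|^\alpha\nabla\,\cdot\,)$ and $c_\alpha=\int_0^{2\pi}|\sin\theta|^\alpha d\theta$. Then $LU^\mu=-c_\alpha\mu$. A compactly supported signed measure $\nu$ of zero mass and finite energy satisfies

$$c_\alpha\,\mathcal E(\nu)=\int_{\mathbb C}|y|^\alpha|\nabla U^\nu|^2 .\tag{4}$$

In particular $\mathcal E(\nu)>0$ unless $\nu=0$, and potentials of measures of finite energy lie in $H^1_{\rm loc}$.

Each polynomial $V(x)$ extends to a polynomial solution $\tilde V$ of $L\tilde V=0$. The extension of $x^j$ is a multiple of $|z|^jP_j^{(-\tau,-\tau)}(x/|z|)$, where $P_j^{(a,b)}$ is the Jacobi polynomial.

A *field* is a function $h=\tilde V+2U^\mu$, where $V$ is any real polynomial and $\mu$ is a compactly supported signed measure of finite energy on $\mathbb R$. Its *degree* is that of $V$, taken to be zero if $V$ is constant. Its *mass* and *support* are those of $\mu$. A *state* is a continuous field such that $\mu$ is positive, nonzero and supported in $I$, with $h=0$ on the support and $h\ge0$ on $I$.

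A state minimizes the energy in (1) among positive measures $\mu'$ on $I$ of the same mass, because the difference of energies is $\mathcal E(\mu'-\mu)+\int h\,d\mu'$. Conversely, it is classical [26–28] that (1) has a unique minimizer, which has compact support and satisfies $h_V\le0$ on the support and $h_V\ge0$ almost everywhere on $I$. Averaging over short intervals gives $h_V\geq0$ everywhere on $I$. So $U^{\mu_V}$ is continuous on the support, and therefore on $\mathbb C$ by the continuity principle [27]. (For $\alpha<0$ continuity is automatic.) Hence $\mathcal V_k$ is in bijection with the states of mass one and degree at most $k$, the degree being exactly $k$ if $I$ is unbounded.

We use two properties of a continuous field $h\not\equiv0$ of degree $d$ that vanishes on its support.

* **(P1)** If $D$ is a disc, every component of $D\cap\{h\ne0\}$ has a boundary point on $\partial D$ at which $h\neq0$. This is the maximum principle for $L$ [29].
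* **(P2)** On every large circle $|z|=r$, the function $h$ has exactly $2d$ zeros, of which $d$ lie in the upper half-plane.

For $d\ge1$, (P2) holds because $r^{-d}h(re^{i\theta})$ converges in $C^1$ to a nonzero multiple of $P_d^{(-\tau,-\tau)}(\cos\theta)$. For $d=0$ and mass $t\ne0$, it holds because $h=\text{const}+2tg(r)+O(r^{-1-\alpha})$. For $d=t=0$ we have $2\mathcal E(\mu)=\int h\,d\mu=0$, so $h$ is constant.

Now let $K$ be a nonempty finite union of compact intervals of positive length. Let $\mathcal L_K$ be the vector space of fields with support in $K$ and zero trace on $K$. No positivity is imposed. The next two lemmas are proved in the Appendix.

**Lemma 1.** *Let $h\in H^1_{\rm loc}$ solve $Lh=0$ off $K$ and have zero trace on $K$. Fix $x_0\in\mathbb R$ and put $\xi=x-x_0$, $r=|z-x_0|$. Let $D$ be a disc of radius $r_0$ about $x_0$ whose closure contains no end of $K$, except possibly $x_0$. Set $\epsilon_\pm=1$ if $x_0\pm r_0\in K$ and $\epsilon_\pm=0$ otherwise. Then, in $D$,*

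$$h=(r-\xi)^{\epsilon_+\tau}(r+\xi)^{\epsilon_-\tau}\sum_{j\ge0}c_j\,r^jP_j(\xi/r),\qquad P_j=P_j^{((2\epsilon_+-1)\tau,\,(2\epsilon_--1)\tau)}.\tag{5}$$

*The $c_j$ are linear in $h$ and satisfy $|c_j|\,\|P_j\|_{C^1[-1,1]}\le C(1+j)^Cr_0^{-j}\|h\|_{H^1(D)}$. In particular $h$ is continuous. Moreover $Lh=-2c_\alpha\rho\,dx$, where $\rho$ is supported on $K$ and given there by $\rho=-(1-\alpha)c_\alpha^{-1}\lim_{y\downarrow0}h/y^{1-\alpha}$.*

**Lemma 2.** *For every real polynomial $W$ and real $t$, there is exactly one field in $\mathcal L_K$ with mass $t$ and polynomial $W+\text{const}$. Thus the fields of degree at most $d$ form a subspace of $\mathcal L_K$ of dimension $d+1$.*

For $h\in\mathcal L_K\setminus\{0\}$ and $x_0\in\mathbb R$, define the multiplicity $n_h(x_0)$ as the least $j$ with $c_j\ne0$. It is finite because $h$ is real-analytic for $y>0$. Define the *profile* of $h$ by

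$$F_h=\rho\ \text{ on }K,\qquad F_h=-h\ \text{ on }\mathbb R\setminus K .$$

Since $(\pm1)^jP_j(\pm1)>0$ and $(r-\xi)(r+\xi)=y^2$, equation (5) gives, with $n=n_h(x_0)$,

$$F_h(x)\sim-c_n\,C_\pm\,|\xi|^{\sigma_\pm}\,\xi^n\qquad(\xi\to\pm0).\tag{6}$$

Here $C_\pm>0$ depends only on $\alpha,n,\epsilon_+,\epsilon_-$. The exponents $\sigma_\pm$ vanish unless $x_0$ is an end of $K$, where they are $-\tau$ on the side of $K$ and $\tau$ on the other side. Two consequences will be used.

* **(P3)** The points of positive multiplicity are isolated. Away from them and from the ends of $K$, the profile is continuous and nonzero. It changes sign exactly at the points of odd multiplicity.
* **(P4)** If $h_1,h_2\in\mathcal L_K$ and $n_{h_1}(x_0)\ge n_{h_2}(x_0)=n$, then $F_{h_1}/F_{h_2}$ tends to $c_n(h_1)/c_n(h_2)$ from both sides of $x_0$.

The next lemma says that a profile has no more zeros than a polynomial of the same degree, however many cuts there are.

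**Lemma 3.** *Let $h\in\mathcal L_K\setminus\{0\}$, and let $D$ be an open disc centred on $\mathbb R$. Then $h$ changes sign at least $\sum_{x\in D\cap\mathbb R}n_h(x)$ times on the upper half of $\partial D$. In particular*

$$\sum_{x\in\mathbb R}n_h(x)\le\deg h.\tag{7}$$

*Proof.* Let $M\ge1$ be the total multiplicity in $D$. The polynomial $P_n$ has $n$ simple roots in $(-1,1)$. So by (5), from a point of multiplicity $n\ge1$ we can draw $n+1$ short segments into the upper half-plane on which $h$ has alternating signs. The two outer segments carry the signs of $-F_h$ on the two sides of the point.

By (P3), $F_h$ keeps its sign between consecutive points of positive multiplicity. Discard the leftmost segment at each such point except the first. There remain $M+1$ segments, ordered from left to right, with alternating signs.

By (P1), each segment can be prolonged within $\{h\neq0\}$ to $\partial D$. This set is open and symmetric, so we may take the resulting paths to be simple arcs in the upper half-disc. Consecutive arcs carry opposite signs and can meet only at a common starting point. By the Jordan curve theorem their ends lie on $\partial D$ in the same order, which gives $M$ sign changes. Taking $D$ large and using (P2) gives (7). ∎

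**Lemma 4.** *The support $K$ of a state $h$ is a finite union of intervals of positive length. Hence $h\in\mathcal L_K$.*

*Proof.* Each bounded component of $\mathbb R\setminus K$ lies in $I$, so $h\geq0$ on it. It contains a point where $h>0$. Otherwise (5), which is a local statement, would give $h\equiv0$.

Two such points in different gaps lie in different components of $\{h>0\}\subset\mathbb C$. If not, an arc joining them and its mirror image would form a closed curve on which $h>0$, surrounding a point of $K$. Since $Lh\le0$, this contradicts the minimum principle. By (P1) and (P2), $\{h>0\}$ has finitely many components. So there are finitely many gaps.

An isolated point $x_0$ of $K$ would be an atom. For $\alpha\ge0$ an atom has infinite energy. For $\alpha<0$ it would give $h(x)=-C|x-x_0|^{|\alpha|}+O(|x-x_0|)$ with $C>0$, contradicting $h\ge0$ on $I$. ∎

Together with (6), this establishes (2), with $n_V=n_{h_V}$.

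## Phase diagram

For a polynomial $f$, let $K(f)$ be the closure of $\{x\in I:f(x)>0\}$. We call $f$ *admissible* if $K(f)$ is nonempty and compact. We call it *split* if it is admissible and all its complex roots lie in $I$. A state $h$ *matches* $f$ if its support is $K(f)$ and $n_h(x)=\operatorname{ord}_xf$ for all $x\in I$.

We first construct the correspondence for split polynomials, and then extend it by addition.

**Lemma 5.** *Let $f$ be split, of degree $n$. The fields in $\mathcal L_{K(f)}$ of degree at most $n$ with $n_h(x)\ge\operatorname{ord}_xf$ for all $x$ form a one-dimensional space. This space contains a unique field $H[f]$ of mass $\int_If_+$. It is a state of degree $n$ that matches $f$.*

*Proof.* By Lemma 2 we are imposing $n$ linear conditions on a space of dimension $n+1$, so there is a nonzero solution. By (7), every nonzero solution has degree $n$ and has exactly the multiplicities of $f$. If there were two independent solutions we could impose one further zero, contradicting (7).

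By (P3), the profile of a nonzero solution changes sign exactly where $f$ does. After multiplying by $\pm1$, it has the sign of $f$. This means that $\rho>0$ almost everywhere on $K(f)$ and $h\ge0$ on $I\setminus K(f)$. So $h$ is a state, and we can normalize its mass. ∎

The next lemma allows roots to collide, so that cuts and gaps may disappear in the limit.

**Lemma 6.** *If $f_i\to f$, where all these polynomials are split of degree $n$, then the polynomial of $H[f_i]$ converges to that of $H[f]$.*

*Proof.* Let $h_i=\tilde V_i+2U^{\mu_i}$ be the positive multiple of $H[f_i]$ with $\|V_i'\|+t_i=1$, where $t_i$ is the mass and $\|\cdot\|$ is a fixed norm on polynomials. The supports lie in a fixed compact interval. Comparison with a uniform measure of mass $t_i$ gives $|\mathcal E(\mu_i)|\le Ct_i$. The identity $\int h_i\,d\mu_i=0$ then bounds the constant term of $V_i$, and (4) bounds $h_i$ in $H^1_{\rm loc}$.

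Along a subsequence, $V_i\to V$, $\mu_i\to\mu$ weakly, and $h_i\to h=\tilde V+2U^\mu$ weakly in $H^1_{\rm loc}$ and smoothly off $\mathbb R$. The normalization gives $h\not\equiv0$.

The limit has zero trace on $K=K(f)$. The measure $\mu$ has finite energy and is carried by $K$ and the roots of $f$. The roots outside $K$ carry no atoms, by the last paragraph of the proof of Lemma 4. For $\alpha<0$ that argument applies because $h_i\to h$ locally uniformly. Hence $h\in\mathcal L_K$.

Let $x_0$ be a root of $f$. By (5), for small $r$ the function $h$ has exactly $n_h(x_0)$ zeros on the open upper semicircle $|z-x_0|=r$, all simple, and $n_h(x_0\pm r)=0$. Near $x_0\pm r$ the sets $K(f_i)$ and $K$ coincide for large $i$. By the bound in Lemma 1, the series (5) for $h_i$ about these two points converge uniformly to those for $h$, whose constant terms are nonzero. So $h_i$ has no zeros on the semicircle in fixed neighbourhoods of its ends. On the rest of the semicircle $h_i\to h$ in $C^1$.

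Therefore $h_i$ has $n_h(x_0)$ zeros on the semicircle for large $i$. Lemma 3, applied to $h_i$, gives $\operatorname{ord}_{x_0}f\le n_h(x_0)$.

By Lemma 5, $h$ is a nonzero multiple of $H[f]$, so $\lim t_i>0$. Restoring the masses gives convergence along the subsequence. Since the limit is always the same, the whole sequence converges. ∎

A *chain* is a sequence $f_0,\dots,f_\ell$ of split polynomials of strictly increasing degrees, all at most $k$, such that each $f_{j+1}/f_j$ is a polynomial that is nonnegative on $I$. All members of a chain have the same set $K(f_j)$.

**Lemma 7.** *Every admissible polynomial of degree at most $k$ equals $\sum_jf_j$ for a unique chain. Every state of degree at most $k$ equals $\sum_jH[f_j]$ for a unique chain. For any chain, $\sum_jH[f_j]$ is a state that matches $f=\sum_jf_j$, has the same degree as $f$, and has mass $\int_If_+$.*

*Proof.* The fields $H[f_j]$ of a chain lie in the same space $\mathcal L_K$, and their profiles have the same sign on $I$. There is thus no cancellation in the sum, which is a state matching $f_0$. Likewise $\sum f_j$ has the sign and the roots of $f_0$ in $I$. Both sums have degree $\deg f_\ell$, and the masses add. This proves the last assertion.

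Now let $h$ be a state of degree at most $k$, with support $K$. By (P3) it matches $p=\pm\prod_{a\in I}(x-a)^{n_h(a)}$ for one choice of sign, and $\deg p\le\deg h$ by (7). By (P4), the ratio $F_h/F_{H[p]}$ extends to a positive continuous function on $I$. If $\deg p=\deg h$, this ratio is constant by Lemma 5. Otherwise it tends to $+\infty$ at any infinite end of $I$. In both cases it attains a minimum $\theta>0$.

Put $f_0=\theta p$ and $h_1=h-H[f_0]\in\mathcal L_K$. If $h_1\neq0$, its profile has the same sign as $F_h$ almost everywhere on $I$, so $h_1$ is a state with support $K$. By (P4), $n_{h_1}\ge n_h$ on $I$, with strict inequality where the minimum is attained. We repeat the construction with $h_1$. By (7) the process stops after at most $k+1$ steps, and it produces a chain.

For uniqueness, suppose $h=\sum H[f_j]$ for some chain. Then $h$ matches $f_0$, and $F_h/F_{H[f_0]}\ge1$ on $I$. Equality holds everywhere if $\ell=0$, and at any root of $f_1/f_0$ otherwise. So $f_0$ is the polynomial constructed above, and we conclude by induction.

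The proof for polynomials is identical, with each polynomial serving as its own profile. ∎

*Proof of Theorem 1.* By Lemma 7, the map $\sum f_j\mapsto\sum H[f_j]$ gives a bijection $\mathcal F_k\to\mathcal V_k$ that preserves supports and multiplicities. We show that it is continuous.

Let $f^{(i)}\to f$ in $\mathcal F_k$. Passing to a subsequence, assume that the chains of the $f^{(i)}$ have the same length and the same degrees. Write their members as $\theta_j^{(i)}p_j^{(i)}$, where $\theta_j^{(i)}>0$ and $p_j^{(i)}$ has leading coefficient $\pm1$. On $I$ the members are bounded in absolute value by $|f^{(i)}|$, so their coefficients are bounded. Their roots are bounded too. This is clear on a segment. For unbounded $I$ it holds because the last member has the leading coefficient of $f^{(i)}$, which stays away from zero, and the other members divide it.

Along a further subsequence, $\theta_j^{(i)}\to\theta_j\ge0$ and $p_j^{(i)}\to p_j$. Since $p_jf\ge0$ on $I$, each $p_j$ is split. The nonzero polynomials $\theta_jp_j$ form a chain with sum $f$. By Lemma 6, the polynomials of $\sum\theta_j^{(i)}H[p_j^{(i)}]$ converge to that of $\sum\theta_jH[p_j]$. This proves continuity.

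Finally, $\mathcal F_k$ is homeomorphic to an open subset of $\mathbb R^k$ through $f\mapsto f(0)-f$. By invariance of domain, our continuous bijection is a homeomorphism. Its inverse is $\Phi$. ∎

*Proof of Corollary 2(a) and (b).* By Theorem 1 we may work in $\mathcal F_k$. In a given stratum, write $f=q\prod_{a\in I}(x-a)^{n(a)}$. The $m$ ordered interior roots range over an open convex subset of $\mathbb R^m$. Independently, $q$ ranges over the polynomials of degree at most $k-n$ with a prescribed strict sign on $I$, the degree being exactly $k-n$ if $I$ is unbounded. The normalization of $f$ fixes $q$ on each ray, so we may replace it by $q(x_0)=\pm1$ at a fixed $x_0\in I$. This leaves an open convex set of dimension $k-n$, and proves (a).

The regular strata are those with $n=m$. They are open and connected, so they are the phases. Each is labelled by an alternating word of signs with at most $k$ changes. The word must contain a plus sign, and must have a minus sign at each infinite end of $I$. There are $2k+1$, $k$ and $k/2$ such words in the three cases.

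If $n-m=1$, there is either one simple root at a wall or one double interior root, and there are $j$ further simple interior roots. On a segment, the first case allows $0\le j\le k-1$, two walls and two signs next to the wall. The second allows $0\le j\le k-2$, $j+1$ positions for the double root and two signs around it. A plus sign gives a detachment or a splitting. A minus sign gives a birth and requires $j\ge1$. Summing over $j$ gives the table. ∎

## Joint large deviation functions

For $V,V_1\in\mathcal V_k$ put $\nu=\mu_{V_1}-\mu_V$. The equilibrium conditions give $\int(h_{V_1}-h_V)\,d\nu\le0$, that is,

$$2\mathcal E(\nu)\le-\int(V_1-V)\,d\nu .\tag{8}$$

The supports are locally uniformly bounded by Theorem 1. Hence (8) shows that $\mu_V$ is weakly continuous in $V$. Since $J$ is a minimum of affine functions, it is concave and $C^1$, with $\nabla J=\mathbf m(V)$.

*Proof of Corollary 2(c).* If $\mathbf m(V_1)=\mathbf m(V)$, then (8) gives $\nu=0$. So $V_1-V$ is constant on an interval, and $V_1=V$. Thus $\mathbf m$ is a continuous injection, hence a homeomorphism onto an open subset of $\mathcal M_k$.

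Measures of finite energy are weakly dense among probability measures on $I$. So an interior point $\mathbf m_0$ of $\mathcal M_k$ lies inside a simplex whose vertices are moment vectors of such measures. Using them in (1) gives $J(V)-\mathbf v\cdot\mathbf m_0\le C-c|\mathbf v|$ with $c>0$, where $\mathbf v=(v_1,\dots,v_k)$. The left side therefore has a maximum, and there $\mathbf m(V)=\mathbf m_0$. ∎

The joint rate function of the cavity is $\Psi(\mathbf m)=\sup_V[J(V)-J(0)-\mathbf v\cdot\mathbf m]$. Theorem 3(a) implies that $\Psi$ is $C^2$ in the interior of $\mathcal M_k$ and is analytic exactly on the images of the phases.

From now on $\alpha=0$. For a field $h\in\mathcal L_K$ put

$$Y(z)=(\partial_x-i\partial_y)h=V'(z)-2\int\frac{d\mu(x)}{z-x}.$$

Then $Y=h'$ on $\mathbb R\setminus K$ and $Y(x+i0)=2\pi i\rho(x)$ on $K$. Let $R$ be the monic polynomial whose roots are the ends of $K$. By reflection and (6), $Y=M/\sqrt R$ for a real polynomial $M$. Conversely, such a function comes from a field in $\mathcal L_K$ if its integral over each gap vanishes.

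Let $B$ be the monic polynomial whose roots are the walls. For a state, each end of $K$ in the interior of $I$ has positive multiplicity, so $Q=BY^2$ is a polynomial, as in [7]. Expanding at infinity shows that its coefficients are polynomials in $\mathbf v$ and finitely many moments.

*Proof of Theorem 3(a), smoothness.* We apply Cauchy's formula to the Cauchy transform of $\nu$ and average over a large annulus. With (4), this gives $|\int W d\nu|\le C\|W\|\,\mathcal E(\nu)^{1/2}$ for polynomials $W$ of bounded degree. By (8),

$$\mathcal E(\nu)^{1/2}\le C\|V_1-V\|\tag{9}$$

locally in $\mathcal V_k$. So the moments and $Q$ are locally Lipschitz in $V$.

Let $V_i\to V$, $W_i\to W$ and $\delta_i\to0$. Along a subsequence, $(Q_{V_i+\delta_iW_i}-Q_{V_i})/\delta_i$ converges to a real polynomial $\dot Q$. Consequently

$$\frac{Y_{V_i+\delta_iW_i}-Y_{V_i}}{\delta_i}\longrightarrow\dot Y=\frac{\dot Q}{2BY_V},\tag{10}$$

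uniformly on compact subsets of the closed upper half-plane that avoid the roots of $BQ_V$.

By (4), (9) and Fatou's lemma, $\dot Y$ is locally square integrable. Its square is rational, so its only singularities are inverse square roots at ends of $K_V$. It is real on $\mathbb R\setminus K_V$, imaginary on $K_V$, and equal to $W'+O(z^{-2})$ at infinity.

Take two interior points of $I$ at which $\Phi(V)>0$. They lie in the support for all nearby potentials. So the real part of the integral of the left side of (10) between them vanishes, and the same holds for $\dot Y$. Hence $\operatorname{Re}\int\dot Y\,dz$ is constant on $K_V$, and up to this constant it is the field $\dot h$ given by Lemma 2 with $t=0$.

The limit in (10) is therefore independent of the sequences and linear in $W$. This is strict differentiability at every point, so $Y$, the moments and $Q$ are $C^1$ in $V$. Differentiation formulas of this kind go back to [30, 12]. Since $\int\dot h\,d\dot\mu=0$, we obtain $J\in C^2$ with

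$$D^2J(V)[W,W]=\int W\,d\dot\mu=-2\mathcal E(\dot\mu)<0\qquad(W\ne0).$$

In a phase with soft edges $a_1,\dots,a_m$, the map $\Xi:V\mapsto(a_1,\dots,a_m,v_{m+1},\dots,v_k)$ is $C^1$, because the $a_j$ are simple roots of $Q$. Conversely, given these data, we can recover $M$ from the gap conditions, the unit mass, the equations $M(a_j)=0$ and the values $v_{m+1},\dots,v_k$. This is a square linear system whose coefficients are analytic in the $a_j$. By Lemma 5, a solution of the homogeneous system is a multiple of a state and has zero mass, so it vanishes. Thus $\Xi$ has an analytic left inverse, whose differential is invertible by the chain rule. By the inverse function theorem $\Xi$ is analytic, and so are $M$ and $J$. ∎

*Proof of Theorem 3(b).* For $W=V$ we have $\dot h=h_V-h^0$, where $h^0\in\mathcal L_{K_V}$ has degree zero and mass one. The multiplicity of $x_*$ is positive for $h_V$, and it is zero for $h^0$ by (7). Hence $\Lambda(V)\ne0$.

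Put $j(\delta)=J(V+\delta W)$, and let the subscript $\delta$ refer to $V+\delta W$. By symmetry of the interaction,

$$\int\dot h\,d(\mu_\delta-\mu_0)=\int W\,d(\mu_\delta-\mu_0)+\int(h_\delta-h_0-\delta W)\,d\dot\mu .$$

Since $\dot h$ and $h_0$ vanish on $K_0$, and $h_\delta$ vanishes on $K_\delta$, this reads

$$j'(\delta)-j'(0)-\delta j''(0)=\int_{K_\delta\setminus K_0}\dot h\,\rho_\delta\,dx-\int_{K_0\setminus K_\delta}h_\delta\,\dot\rho\,dx .\tag{11}$$

By Theorem 1, the support changes only near the soft edges and $x_*$. It changes there as the positivity set of a polynomial does near a simple or double root.

We compute these local contributions. For a root $a$ of $Q_0$, let $p_l(\delta)$ be the sum of $(z-a)^l$ over the nearby roots $z$ of $Q_\delta$. The argument principle shows that $p_l$ is $C^1$, with

$$p_l'(0)=-2l\operatorname*{Res}_{z=a}\,(z-a)^{l-1}\dot Y/Y_0 .\tag{12}$$

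*Ordinary soft edges.* By reflection, consider a right edge $a$. Write $\rho_0\sim A_a(a-x)^{1/2}$ and $\dot\rho=(-\Lambda_a+o(1))(a-x)^{-1/2}$. By (12), the edge moves to $a_\delta=a-2\Lambda_a\delta/A_a+o(\delta)$. Between $a$ and $a_\delta$ we have

$$Y_\delta=(2\pi A_a+o(1))(z-a_\delta)^{1/2},\qquad \dot Y=(2\pi\Lambda_a+o(1))(z-a)^{-1/2}.$$

For either sign of $a_\delta-a$, the contribution to (11) is a beta integral, equal to

$$\frac{\pi^2}2A_a\Lambda_a(a_\delta-a)^2+o(\delta^2)=\frac{2\pi^2\Lambda_a^3}{A_a}\,\delta^2+o(\delta^2).\tag{13}$$

The coefficient is the same for both signs of $\delta$, so these terms go into $T$.

*Detachment.* Let $x_*$ be a right wall. It is a double root of $Q_0$. If $x_*\in K_\delta$, the two nearby roots of $Q_\delta$ form a real double root $b$, and $b\ge x_*$ because $\rho_\delta\geq0$. Otherwise they are $x_*$ and a soft edge $a_\delta<x_*$. Since $p_1=-2\Lambda\delta/A+o(\delta)$, the second case occurs exactly for $\delta>0$. The contribution is then (13) with $A_a=A$ and $\Lambda_a=\Lambda$. For $\delta<0$ it is zero.

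*Splitting.* Here $x_*$ is a fourfold root of $Q_0$, and (12) gives $p_1=O(\delta)$ and $p_2=4\Lambda\delta/A+o(\delta)$. If no gap opens, the four roots are $b,b,\bar b,\bar b$, and $p_2\le p_1^2/4$. If a gap $(u-r,u+r)$ opens, they are $u\pm r$ and a double root $c$ in the gap, given by Rolle's theorem, and $p_2>0$. So a gap opens exactly for $\delta>0$. In the gap,

$$h_\delta'(x)=-(2\pi A+o(1))\,(x-c)\sqrt{r^2-(x-u)^2}.$$

The integral of $h_\delta'$ over the gap vanishes, so $c=u+o(r)$. The values of $p_1$ and $p_2$ now give $r^2\sim2\Lambda\delta/A$. The integral of $h_\delta$ over the gap is asymptotic to $\pi^2Ar^4/4$. The contribution to (11) is therefore $\pi^2\Lambda^3\delta^2/A+o(\delta^2)$.

*Birth.* Here $x_*$ is a root of $Q_0$ of order $n$. Let $D$ be a small disc about $x_*$, let $\sigma$ be the restriction of $\mu_\delta$ to $D$, and let $\kappa\ge0$ be its mass. Integrating (10) around $\partial D$ gives $\kappa=o(\delta)$, since $\dot Y$ is analytic in $D$. The function $h_\delta-2U^\sigma$ is harmonic in $D$, and by (10) it equals $h_0+\delta\dot h+o(\delta)$ on $\partial D$. Hence, uniformly in $D$,

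$$h_\delta=h_0+\delta\dot h+2U^\sigma+o(\delta).\tag{14}$$

Since $h_\delta(x_*)\geq0$, this forces $\kappa>0$ when $\delta>0$.

Suppose $\kappa>0$, and let $r$ be the length of the new cut. Its soft edges are the $n$ roots of $Q_\delta$ in $D$. From $2\pi\rho_\delta=|Q_\delta/B|^{1/2}$ we get $\kappa\asymp r^n$, and $U^\sigma=\kappa(\log(1/r)+O(1))$ on the cut. Evaluate (14) at the wall if $n=1$. If $n=2$, evaluate it at the midpoint of the cut, which is $x_*+O(\delta)$ by (12). In both cases $2\kappa\log(1/r)\sim\Lambda\delta$. Thus $\delta>0$ and

$$\kappa\sim\frac{n\Lambda\,\delta}{2\log(1/\delta)} .$$

The contribution to (11) is $-\Lambda\kappa(1+o(1))$.

Integrating (11) gives (3) in all cases. ∎

Every non-regular polynomial in $\mathcal F_k$ is a limit of polynomials on phase boundaries: keep one double interior root or one simple root at a wall, and separate the other roots in $I$. By Theorem 1 the same holds for potentials. So (3) also proves the last assertion of Theorem 3(a).

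As a check, take the conductance alone, $V=sx$ on $[0,1]$, at $s=4$. Then $n=1$, $A=2/\pi$ and $\Lambda=1/(4\pi)$, and (3) gives the singular term $(s-4)^3/192$. This agrees with the known solution [4], in which $J$ is quadratic for $|s|\le4$ and equals $\log s+\text{const}$ for $s\ge4$.

## Conclusions

For polynomial potentials and all Riesz exponents $-1<\alpha<1$, the phase diagram of a one-dimensional gas is homeomorphic to that of a gas with contact repulsion, which is cut out by a discriminant. The reason is that the density on the cuts and the effective potential off the cuts combine into a single profile, whose zeros obey the same count as those of a polynomial. For a symmetric chaotic cavity with ideal leads this gives the topology of the phase diagram for any finite number of charge cumulants, together with the singularity across each phase boundary.

We do not claim that $\Phi$ is smooth, and we have computed the order of the transitions only for $\alpha=0$. Leads whose channel numbers differ by an amount of order $N$ add a logarithm to the potential, and are not covered.

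## Appendix

*Proof of Lemma 1.* Use polar coordinates about $x_0$ and put $u=\cos\theta$. The function $r^e\Theta(u)$ solves $Lh=0$ for $y>0$ if and only if

$$(1-u^2)\Theta''-(1+\alpha)u\Theta'+e(e+\alpha)\Theta=0 .$$

The exponents at $u=\pm1$ are $0$ and $\tau$. The first corresponds to even continuation across a radius outside $K$, and the second to vanishing on a radius in $K$. The eigenfunctions are

$$\Theta_j=(1-u)^{\epsilon_+\tau}(1+u)^{\epsilon_-\tau}P_j(u),\qquad e_j=j+(\epsilon_++\epsilon_-)\tau .$$

They form a complete orthogonal system for the measure $\sin^\alpha\theta\,d\theta=(1-u^2)^{-\tau}du$, by completeness of the Jacobi polynomials.

Test the equation against $\eta(r)\Theta_j$ with $\eta\in C_c^\infty(0,r_0)$. This shows that the $j$-th coefficient of $h$ is a combination of $r^{e_j}$ and a second solution. If $e_j>0$, the second solution is $r^{-e_j-\alpha}$, which has infinite energy because $2e_j+\alpha\ge1$. If $e_j=0$, it is $g(r)$, which is excluded because then $x_0\notin K$ and there is no charge at $x_0$. This proves (5).

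The bound on $c_j$ follows from the trace inequality on $\partial D$ and the polynomial growth in $j$ of the orthonormal Jacobi polynomials and their derivatives. The series may therefore be differentiated term by term.

On a radius in $K$, the prefactor in (5) is $y^{1-\alpha}$ times a smooth positive function. So the jump of $|y|^\alpha\partial_yh$ across that radius is $2(1-\alpha)\lim h/y^{1-\alpha}$. The flux through a small circle about an end of $K$ is $O(r^{\tau+\alpha})$, which tends to zero. This gives the formula for $Lh$. ∎

*Proof of Lemma 2.* The difference of two solutions has degree zero and mass zero. As in (P2) it is constant, and so it vanishes.

For existence, let $\chi$ be a smooth radial function that vanishes on a disc containing $K$ in its interior and equals one near infinity. Put $h_0=\chi\cdot(\tilde W+2t\,g(|z|))$. Then $Lh_0=|y|^\alpha\psi$, where $\psi$ is bounded with compact support and $\int|y|^\alpha\psi=-2c_\alpha t$.

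Consider the even functions in $H^1_{\rm loc}$ with zero trace on $K$ and finite norm $(\int|y|^\alpha|\nabla u|^2)^{1/2}$. By the Poincaré inequality they form a Hilbert space whose norm controls the local $H^1$ norms. It therefore contains a function $u$ such that

$$\int|y|^\alpha\nabla u\cdot\nabla v=\int|y|^\alpha\psi\,v$$

for every $v$ in the space. Then $h=h_0+u$ solves $Lh=0$ off $K$ and has zero trace on $K$.

By Lemma 1, $Lh=-2c_\alpha\mu$, where $\mu$ has a density bounded by a constant times the distance to the ends of $K$ raised to the power $-\tau$. Since $\tau<1$ and $\tau+\alpha<1$, this measure has finite energy. Testing $Lh$ against $1-\chi$, and taking $v=\chi$ above, shows that $\mu$ has mass $t$.

It follows that $h-\tilde W-2U^\mu$ is a solution in the whole plane with finite Dirichlet integral. Its expansion (5) about the origin shows that it is constant. ∎

## References

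1. C. W. J. Beenakker, Rev. Mod. Phys. **69** (1997) 731.
2. L. S. Levitov and G. B. Lesovik, JETP Lett. **58** (1993) 230.
3. G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields **108** (1997) 517; T. Bloom, N. Levenberg and F. Wielonsky, Comput. Methods Funct. Theory **15** (2015) 555.
4. P. Vivo, S. N. Majumdar and O. Bohigas, arXiv:0809.0999 and arXiv:0909.2974.
5. F. D. Cunden, P. Facchi and P. Vivo, *Joint statistics of quantum transport in chaotic cavities*, arXiv:1502.06640.
6. S. N. Majumdar and G. Schehr, J. Stat. Mech. (2014) P01012.
7. P. Deift, T. Kriecherbauer and K. T.-R. McLaughlin, J. Approx. Theory **95** (1998) 388.
8. A. B. J. Kuijlaars and K. T.-R. McLaughlin, Commun. Pure Appl. Math. **53** (2000) 736.
9. M. Bertola, P. Bleher, R. Gharakhloo, K. T.-R. McLaughlin and A. Tovbis, arXiv:2203.11348.
10. P. Bleher and B. Eynard, J. Phys. A **36** (2003) 3085.
11. B. Eynard, J. Stat. Mech. (2006) P07005.
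12. A. Martínez-Finkelshtein, R. Orive and E. A. Rakhmanov, arXiv:1302.3647.
13. M. Bertola and S. Y. Lee, Constr. Approx. **31** (2010) 231.
14. P. Bleher, R. Gharakhloo and K. T.-R. McLaughlin, arXiv:2112.09412.
15. M. Bertola, arXiv:0705.3062.
16. C. Charlier, B. Fahs, C. Webb and M. D. Wong, arXiv:2111.08395.
17. S. Agarwal *et al.*, Phys. Rev. Lett. **123** (2019) 100603.
18. J. Kethepalli *et al.*, J. Stat. Mech. (2021) 103209.
19. S.-S. Byun, P. J. Forrester, S. N. Majumdar and G. Schehr, arXiv:2602.03047.
20. P. Le Doussal and G. Schehr, arXiv:2408.04437.
21. L. Caffarelli and L. Silvestre, Commun. Partial Differ. Equ. **32** (2007) 1245.
22. R. L. Frank and E. Lenzmann, Acta Math. **210** (2013) 261.
23. H. Lewy, J. Differential Geom. **6** (1972) 497.
24. S. Karlin and W. J. Studden, *Tchebycheff Systems* (Interscience, 1966).
25. B. Shapiro and V. Welker, arXiv:math/9609211.
26. E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields* (Springer, 1997).
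27. N. S. Landkof, *Foundations of Modern Potential Theory* (Springer, 1972).
28. D. Chafaï, E. B. Saff and R. S. Womersley, arXiv:2206.04956.
29. E. Fabes, C. Kenig and R. Serapioni, Commun. Partial Differ. Equ. **7** (1982) 77.
30. V. S. Buyarov and E. A. Rakhmanov, Sb. Math. **190** (1999) 791.
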